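# Creation of Local Minima in Smoothed Functionals using $q$-Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed functional algorithms descend the convolution of a cost with a kernel, in the hope that convolution removes local minima. For a separable cost, the Gaussian kernel never adds a minimum. We ask how many minima a cost must have before a compactly supported $q$-Gaussian can add one. In dimension $N$, the answer is governed by $\lambda=\frac1{1-q}+\frac{N-1}2$. No double well gains a minimum if and only if $\lambda\ge 7/2$, which for $N=1$ means $q\ge5/7$. In general, the number of wells per coordinate that is safe is asymptotic to $\frac{\pi-2}{4\pi}\lambda$. Behind this is a result on total positivity: the Pólya frequency order of $(1-x^2)_+^\lambda$ is asymptotic to $(\frac12-\frac1\pi)\lambda$.

## 1. Introduction

Ghoshdastidar, Dukkipati and Bhatnagar [2012] introduced smoothed functional (SF) algorithms with $q$-Gaussian kernels. Their family connects the uniform, Gaussian and Cauchy kernels through a single parameter. They explain their experiments by counting the zero crossings of the smoothed gradient, and suggest tuning the kernel to keep this count low. This raises a prior question. *For which $q$, and for which costs, can smoothing itself create a local minimum?*

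Two extreme cases are classical in one variable. The Gaussian never increases the number of sign changes of a derivative, and no compactly supported density shares this property [Schoenberg 1951]. A single well stays single under a log-concave kernel, and only under such a kernel [Ibragimov 1956]. Hence one well can be split when $q>1$, but not when $q<1$. For $q<1$, Hall, Minnotte and Zhang [2004] showed that the number of modes of a density estimate need not be monotone in the bandwidth. These results do not locate the point at which smoothing starts to fail.

That point is determined by the order of total positivity of $(1-x^2)_+^\lambda$. For the similar kernel $\cos^\lambda x$ on $(-\pi/2,\pi/2)$, Schoenberg [1955] found the order $\lfloor\lambda\rfloor+2$. Khare [2020] strengthened this and traced it to the kernel $(1+xy)_+$. The $q$-Gaussian has no such reduction. The best bounds we know for it are the lower bound $2$, from log-concavity, and the upper bound $(\frac2\pi+o(1))\lambda$, from Schoenberg's zero-free strip for Laplace transforms [Schoenberg 1955; Khare 2020, Theorem D].

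### Summary of our contributions

Let $\operatorname{ord}(\lambda)$ be the Pólya frequency order of $(1-x^2)_+^\lambda$. Our main result (Theorem 4.7) is

$$\lim_{\lambda\to\infty}\frac{\operatorname{ord}(\lambda)}{\lambda}=\frac12-\frac1\pi .$$

We also show that order three begins exactly at $\lambda=3/2$ and order four exactly at $\lambda=7/2$. The largest number of wells for which smoothing is always safe is $\lfloor\operatorname{ord}(\lambda)/2\rfloor$. Table I lists some consequences.

| Kernel | $\lambda$ | Order | Safe number of wells |
|---|---|---|---|
| $N=1$, $q=0$ (Epanechnikov) | $1$ | $2$ | $1$ |
| $N=1$, $q=1/2$ (biweight) | $2$ | $3$ | $1$ |
| $N=1$, $q=2/3$ (triweight) | $3$ | $3$ | $1$ |
| $N=1$, $q=3/4$ | $4$ | $4$ | $2$ |
| Uniform on the ball, $N=7$ | $3$ | $3$ | $1$ |
| Uniform on the ball, $N=8$ | $7/2$ | $4$ | $2$ |
| $q\uparrow1$ or $N\to\infty$ | large | $\sim\frac{\pi-2}{2\pi}\lambda$ | $\sim\frac{\pi-2}{4\pi}\lambda$ |

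*Table I. Orders of total positivity of some smoothing kernels.*

The lower bound uses the Riemann–Hilbert method [Fokas et al. 1992; Deift et al. 1999] for a complex Bessel weight of large order. Complex varying weights were studied by Bertola and Mo [2009], and Bessel weights of fixed order on a half-line by Deaño et al. [2016]. We need contours that work uniformly over a non-compact set of parameters. We obtain them as stream lines of an axially symmetric harmonic function.

Section 2 sets up the problem. Section 3 reduces it to Hankel determinants and settles the low orders. Section 4 proves the asymptotic formula, and Section 5 concludes. The appendix contains the Bessel and Airy estimates.

## 2. Background and Preliminaries

### 2.1 Problem framework

For $q<1$ and $\beta>0$, the $N$-variate $q$-Gaussian density is

$$G_{q,\beta}(\eta)\propto\Big(1-\frac{(1-q)\|\eta\|^2}{(N+2-Nq)\beta^2}\Big)_+^{1/(1-q)} .$$

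The smoothed functional of a cost $J$ is $G_{q,\beta}*J$. We study this function on $\mathbb R^N$, without constraints or simulation noise.

We consider separable costs $J(\theta)=\sum_jJ_j(\theta^{(j)})$. These include all costs in one variable, and the double-well test function of Styblinski and Tang [1990]. Some restriction is needed for $N\ge2$, where even the Gaussian can create extrema [Lifshitz and Pizer 1990].

Smoothing convolves each $J_j$ with a marginal of $G_{q,\beta}$. Up to scale, this marginal is

$$f(x)=(1-x^2)_+^{\lambda},\qquad \lambda=\frac1{1-q}+\frac{N-1}{2}.$$

The uniform distribution on the ball gives $\lambda=(N-1)/2$. We assume $\lambda>0$ throughout. Our question is invariant under scaling, so $\beta$ plays no further role.

Let $Z(g)$ denote the number of sign changes of $g$.

**Definition 2.1.** A cost $J\in C^1(\mathbb R)$ has *$k$ wells* if $Z(J')=2k-1$ and the first sign of $J'$ is negative. Smoothing *adds a well* to $J$ if $Z(f*J')>Z(J')$. We write $\operatorname{wells}(\lambda)$ for the largest $k$ such that smoothing adds a well to no cost with at most $k$ wells.

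Since $f$ has compact support, $f*J'$ has the same first and last signs as $J'$. So additional sign changes do give additional local minima.

### 2.2 Pólya frequency functions

The function $f$ is $\mathrm{PF}_n$ if $\det[f(u_j-v_l)]_{j,l=1}^k\ge0$ for all $k\le n$ and all increasing tuples $u,v$. The largest such $n$ is $\operatorname{ord}(\lambda)$. We use three classical facts [Karlin 1968, Chapters 2, 5 and 6].

- **(F1)** If $f$ is $\mathrm{PF}_n$ and $g$ is continuous with $Z(g)\le n-1$, then $Z(f*g)\le Z(g)$.
- **(F2)** If a real matrix $M$ with $k$ columns has both a positive and a negative $k\times k$ minor, then some vector $Mc$ has at least $k$ sign changes [Schoenberg and Whitney 1951].
- **(F3)** Suppose that the Wronskians of $(\psi_1,\dots,\psi_j)$, for $j\le k$, are positive on an interval. Then $\det[\psi_j(v_l)]>0$ for all $v_1<\dots<v_k$ in that interval.

## 3. Wells and Total Positivity

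### 3.1 Reduction to Hankel determinants

**Proposition 3.1.** $\operatorname{wells}(\lambda)=\lfloor\operatorname{ord}(\lambda)/2\rfloor$.

*Proof.* If $f$ is $\mathrm{PF}_{2k}$, then $\operatorname{wells}(\lambda)\ge k$ by (F1).

Otherwise $\det[f(u_j-v_l)]<0$ for some tuples of length $m\le2k$. Put $u_j'=v_j+1-\varepsilon$. For small $\varepsilon>0$, the matrix $[f(u'_j-v_l)]$ is triangular with positive diagonal. By (F2), some function $\sum_lc_lf(\cdot-v_l)$ has at least $m$ sign changes.

Replace the point masses in $\sum_lc_l\delta_{v_l}$ by narrow bumps. This gives a continuous $g$ with $Z(g)\le m-1$ and $Z(f*g)\ge m$. We may assume that its first sign is negative. If its last sign is also negative, add a positive bump far to the right, which raises both counts by one. Now $Z(g)$ is odd and at most $2k-1$. A primitive of $g$ has at most $k$ wells and gains one. ∎

For $|x|<1$, define

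$$H_n(x)=\big[(-1)^lf^{(j+l)}(x)\big]_{j,l=0}^{n-1},\qquad \tau_n(x)=\det H_n(x),\qquad\tau_0=1 .$$

Each $\tau_n$ is even. Jacobi's determinant identity gives the Toda equation

$$\tau_{n+1}\tau_{n-1}=(\tau_n')^2-\tau_n\tau_n''. \tag{1}$$

The next result adapts the usual Wronskian criterion to compact support. A related criterion appears in [Förster et al. 2021].

**Proposition 3.2.**

(a) If $f$ is $\mathrm{PF}_n$, then $H_n(0)$ is positive semidefinite.

(b) If $\lambda>n-2$ and $\tau_1,\dots,\tau_n>0$ on $(-1,1)$, then $f$ is $\mathrm{PF}_n$.

*Proof.* (a) The symmetric matrix $[f((j-l)h)]_{j,l=0}^{n-1}$ has nonnegative principal minors, so it is positive semidefinite. Taking difference quotients in rows and columns is a congruence. The result tends to $H_n(0)$ as $h\to0$.

(b) Let $k\le n$, and put $\Delta(y)=\det[(-1)^{j-1}f^{(j-1)}(y_l)]_{j,l=1}^k$ for increasing $y$. By (F3), $\Delta(y)>0$ if all $|y_l|<1$. It vanishes if some $|y_l|>1$.

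Let $\varphi_\varepsilon$ be the centered Gaussian density of variance $\varepsilon$, and let $f_\varepsilon=f*\varphi_\varepsilon$. Since $\lambda>k-2$, the distributional derivatives of $f$ of order less than $k$ are integrable functions. The Cauchy–Binet formula and the strict total positivity of the Gaussian give

$$\det\big[(-1)^{j-1}f_\varepsilon^{(j-1)}(u_l)\big]=\int_{y_1<\dots<y_k}\det[\varphi_\varepsilon(u_j-y_l)]\,\Delta(y)\,dy>0$$

for every increasing $u$. Thus all initial Wronskians of the functions $v\mapsto f_\varepsilon(u_j-v)$ are positive on $\mathbb R$. Apply (F3) and let $\varepsilon\to0$. ∎

### 3.2 Exact thresholds for low orders

**Theorem 3.3.** The kernel $f$ is $\mathrm{PF}_2$ for every $\lambda>0$. It is $\mathrm{PF}_3$ if and only if $\lambda\ge3/2$, and $\mathrm{PF}_4$ if and only if $\lambda\ge7/2$. In particular, no double well gains a well if and only if $\lambda\ge7/2$.

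*Proof.* We have $f^{(2j)}(0)=(-1)^j(2j)!\binom\lambda j$. The principal minors of $H_n(0)$ with indices $\{0,2\}$ and $\{1,3\}$ are therefore

$$4\lambda(2\lambda-3)\qquad\text{and}\qquad48\lambda^2(\lambda-1)(2\lambda-7).$$

Necessity follows from Proposition 3.2(a).

For sufficiency, put $z=(1+x^2)/(1-x^2)\ge1$. Write $\tau_n=(1-x^2)^{e_n}Q_n(z)$ with $e_n=n\lambda-\binom n2$. Then $Q_0=Q_1=1$, and (1) becomes

$$Q_{n+1}Q_{n-1}=2e_nzQ_n^2-2(z+1)\big[(z^2-1)(Q_nQ_n''-Q_n'^2)+(2z-1)Q_nQ_n'\big].$$

With $\alpha=2\lambda-2$, this gives

$$Q_2=2\lambda z,\qquad Q_3=8\lambda^2(\alpha z^3-1),$$

$$Q_4=96\lambda^3\alpha\big[(\alpha-2)z^3(\alpha z^3-4)+6z(z-1)-3\big].$$

On $z\ge1$ we have $Q_2>0$ always, $Q_3>0$ if $\alpha>1$, and $Q_4>0$ if $\alpha>5$. Proposition 3.2(b) applies. The two threshold values follow by taking pointwise limits in $\lambda$. ∎

**Remark.** The minor with indices $\{0,2,4\}$ is a positive multiple of $\lambda^2(\lambda-1)(8\lambda^3-76\lambda^2+198\lambda-165)$. It is negative for $7/2\le\lambda\le5.89$, so the order is exactly four on this interval.

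## 4. Asymptotics of the Order

Put $\nu=\lambda+\frac12$ and $c_*=\frac12-\frac1\pi$. We show that $\tau_n$ has no zeros when $n/\nu$ stays below $c_*$, and that $H_n(0)$ is indefinite when $n/\nu$ stays above $c_*$.

Positive constants $c,C$ may depend on parameters that have been fixed, but never on $\nu$, $n$ or $x$. We write $\asymp$ for two-sided bounds with such constants.

### 4.1 The Bessel weight

Let $\mathsf I_\nu$ and $\mathsf J_\nu$ be the Bessel functions. The even entire function

$$w(\zeta)=\sqrt{2\pi\nu}\,\zeta^{-\nu}\,\mathsf I_\nu(\nu\zeta)$$

is a positive multiple of $\int f(y)e^{\nu\zeta y}dy$. For real $\xi$ we have $w(i\xi)=\sqrt{2\pi\nu}\,|\xi|^{-\nu}\mathsf J_\nu(\nu|\xi|)$.

Let $\Sigma=\{i\xi:\xi\in\mathbb R,\ |\xi|\ge1\}$ and $\Omega=\mathbb C\setminus\Sigma$. On $\Omega$ define

$$s=\sqrt{1+\zeta^2}\ \ (\operatorname{Re}s>0),\qquad U=s-\log(1+s),\qquad Y=U'=\frac{\zeta}{1+s}.$$

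Then $|Y|<1$ and $Y'=1/(s(1+s))$. The function $\operatorname{Re}U$ is continuous on $\mathbb C$ and equals $-\log|\zeta|$ on $\Sigma$.

Let $\Omega_\delta=\{\zeta:\operatorname{dist}(\zeta,\Sigma)\ge\delta(1+|\zeta|)\}$. On this set,

$$|s|\asymp1+|\zeta|\asymp1+|\operatorname{Re}\zeta|,\qquad |Y^{(j)}(\zeta)|\le C_j(1+|\zeta|)^{-j-1}\quad(j\ge1). \tag{2}$$

The following lemma is proved in the appendix.

**Lemma 4.1.** Fix $\delta>0$ and let $\nu$ be large.

(a) $|w(\zeta)|\le C\sqrt\nu\,(1+|\zeta|)^{-1/2}e^{\nu\operatorname{Re}U(\zeta)}$ on $\mathbb C$.

(b) $w=e^{\nu U+\mu}$ on $\Omega$, where $\mu$ is analytic and $|\mu(\zeta)+\frac12\log(1+|\operatorname{Re}\zeta|)|\le C$ on $\Omega_\delta$.

### 4.2 Endpoints and contours

Let $\langle\cdot\rangle$ denote the mean over $\sigma\in(-1,1)$ with density $1/(\pi\sqrt{1-\sigma^2})$. For $B=a+ir$ with $r\ge0$, the point $\omega=a+ir\sigma$ runs over the segment $\Gamma_B=[\bar B,B]$. Define the real functions

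$$X(a,r)=\langle Y(\omega)\rangle,\qquad T(a,r)=-\tfrac12\langle(\omega-a)Y(\omega)\rangle .$$

For $a\ne0$, $X$ is odd in $a$ and $T$ is even in $a$. At $a=0$ we take limits from the right.

The equations $X=x$ and $T=n/\nu$ are a complex version of the endpoint equations for the continuum Toda lattice [Deift and McLaughlin 1998].

**Lemma 4.2.**

(a) For $a>0$ we have $2T_r=rX_a$, $2T_a=-rX_r$, $X_a>0$ and $X_r\ge0$.

(b) $2T(0,r)=1-\langle\sqrt{(1-r^2\sigma^2)_+}\rangle$. In particular, $T(0,\cdot)$ is strictly increasing and $T(0,1)=c_*$.

(c) Fix $t_1\in(0,c_*)$, and let $\mathcal D=\{a+ir:T(a,|r|)\le t_1\}$. Then $\mathcal D\subset\Omega_\delta$ for some $\delta>0$. On $\mathcal D$,

$$|r|\le C(1+|a|),\qquad X_a\asymp(1+|a|)^{-2},\qquad T\asymp r^2(1+|a|)^{-2}.$$

(d) For $0<t\le t_1$, the set $\{T=t\}$ is a graph $r=\varrho_t(a)$ over $\mathbb R$. The function $\varrho_t$ is even and nondecreasing on $[0,\infty)$, with $|\varrho_t'|\le C$ and $|\varrho_t''|\le C/(1+|a|)$. Along the graph, $X$ increases from $-1$ to $1$, and $dX/da\ge c(1+|a|)^{-2}$. The constants do not depend on $t$.

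*Proof.* Since $\zeta Y=s-1$, we have $2T(0,r)=1-\langle\operatorname{Re}s(ir\sigma)\rangle$. This gives (b).

The identities in (a) follow by differentiation and the rule $\langle\sigma F(\sigma)\rangle=\langle(1-\sigma^2)F'(\sigma)\rangle$. The first one persists at $a=0$ for $r\ne1$, since the singularities of $Y'$ are integrable. Thus the boundary values of $X$ and $X_a$ are

$$X(0,r)=\Big\langle\sqrt{(1-(r\sigma)^{-2})_+}\Big\rangle,\qquad X_a(0,r)=\Big\langle\frac{\sigma^2\,\mathbf 1\{|r\sigma|<1\}}{\sqrt{1-r^2\sigma^2}}\Big\rangle .$$

The first is nondecreasing in $r$. The second is positive, and is at least $1/2$ for $r<1$.

In the right half-plane, $Y$ is bounded and $Y'$ lies in the Hardy space $H^1$. So their real parts are Poisson integrals of their boundary values. The half-plane Poisson kernel is a marginal of the Poisson kernel of the half-space $\{(a,y):a>0,\ y\in\mathbb R^2\}$. Hence, for each unit vector $e$, the functions $\operatorname{Re}Y(a+iy\cdot e)$ and $\operatorname{Re}Y'(a+iy\cdot e)$ are half-space Poisson integrals.

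Averaging over $e$ shows that $X(a,|y|)$ and $X_a(a,|y|)$ are also Poisson integrals of their boundary values. Therefore

$$X_a(a,r)\ge\frac{a}{4\,(a^2+(r+1)^2)^{3/2}}. \tag{3}$$

A convolution of radially nonincreasing functions is radially nonincreasing. Applied to $1-X$, this gives $X_r\ge0$ and completes (a).

For (c), use $Y=1-\zeta^{-1}+O(|\zeta|^{-2})$ in the right half-plane. It gives $2T(a,2a)\to1-5^{-1/2}>2c_*$ as $a\to\infty$. Since $T_r>0$ and $T_a\le0$, it follows that $|r|\le C(1+|a|)$ on $\mathcal D$.

The set $\mathcal D$ is closed, and it misses $\Sigma$ by (b). Hence it lies in some $\Omega_\delta$. It contains $\Gamma_B$ whenever it contains $B$. By (2), derivatives of $X$ of order $j\ge1$ are $O((1+|a|)^{-j-1})$ on $\mathcal D$.

The lower bound for $X_a$ follows from (3) when $|a|\ge1$. For $|a|\le1$ it follows from positivity and compactness. Integrating $2T_r=rX_a$ gives the estimate for $T$.

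Finally, $\varrho_t'=X_r/X_a$, and $dX/da=X_a+X_r^2/X_a$ along the graph. Also $X\to\pm1$ as $a\to\pm\infty$. This proves (d). ∎

We next define a phase function. Suppose that $r>0$ and $\Gamma_B\subset\Omega$. Let $R_B(\zeta)=\sqrt{(\zeta-a)^2+r^2}$, cut along $\Gamma_B$, with $R_B\sim\zeta$ at infinity. Put

$$h_B(\zeta)=\Big\langle\frac{Y(\zeta)-Y(\omega)}{\zeta-\omega}\Big\rangle,\qquad\phi_B(\zeta)=\int_B^\zeta R_Bh_B,\qquad\Phi_B=\operatorname{Re}\phi_B .$$

The function $h_B$ is analytic on $\Omega$. Since $\langle(\zeta-\omega)^{-1}\rangle=1/R_B$, we have

$$R_Bh_B=Y-X+\psi_B,\qquad\psi_B=-R_B\Big\langle\frac{Y(\omega)-X}{\zeta-\omega}\Big\rangle=\frac{2T}{\zeta}+O(\zeta^{-2}). \tag{4}$$

Here $\psi_B$ is analytic off $\Gamma_B$. So $\Phi_B$ is single-valued off $\Gamma_B$ and extends continuously to $\Sigma$.

Now let $B$ move, and let a dot denote the derivative at fixed $\zeta$. The function $R_B\,(R_Bh_B)^{\cdot}$ is analytic on $\Omega$, because $R_B^2$ is a polynomial. By (4), it is also analytic off $\Gamma_B$. So it is entire, and its behavior at infinity gives

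$$R_B\,(R_Bh_B)^{\cdot}=-\dot X\,(\zeta-a)+2\dot T. \tag{5}$$

Taking $\dot a=1$, $\dot r=0$ and $\zeta=B$, we obtain

$$h_B(B)=X_a-iX_r. \tag{6}$$

Divide (5) by $R_B$ and integrate from $B$, where $R_Bh_B$ vanishes. This yields

$$\dot\Phi_B(\zeta)=-\dot X\operatorname{Re}R_B(\zeta)+2\dot T\,\mathcal G_B(\zeta),\qquad\mathcal G_B(\zeta)=\log\Big|\frac{\zeta-a+R_B(\zeta)}{r}\Big|. \tag{7}$$

This is an analogue of the formula of Buyarov and Rakhmanov [1999].

Fix $0<t_0<t_1<c_*$. Given $x\in[0,1)$ and $t\in(0,t_0]$, Lemma 4.2(d) provides a unique point $A=a+ir$ with $a\ge0$, $X(a,r)=x$ and $T(a,r)=t$.

**Lemma 4.3.** For each $\varepsilon>0$ there is $c>0$, independent of $x$ and $t$, with the following properties.

(a) If $\zeta=b+i\varrho_t(b)$ and $|\zeta-A|\ge\varepsilon r$, then

$$\Phi_A(\zeta)\ge ct\qquad\text{and}\qquad\Big|\log\frac{1+|b|}{1+a}\Big|\le2+\frac{\Phi_A(\zeta)}{c}.$$

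(b) If $\zeta=a+i\xi$ and $\xi\ge(1+\varepsilon)r$, then $\Phi_A(\zeta)\le-ct$. If also $\zeta\notin\mathcal D$, then $\Phi_A(\zeta)\le-c$.

*Proof.* We integrate (7) as $B$ moves from $A$ to $\zeta$, and use $\Phi_\zeta(\zeta)=0$.

(a) Move along the level curve, so that $\dot T=0$. Write $\zeta-\operatorname{Re}B=\frac12(v-v^{-1})\operatorname{Im}B$ with $|v|>1$. Then $R_B(\zeta)=\frac12(v+v^{-1})\operatorname{Im}B$. So $\operatorname{Re}R_B(\zeta)$ has the sign of $\operatorname{Re}(\zeta-B)$ and at least its modulus. Lemma 4.2(d) now gives

$$\Phi_A(\zeta)\ge c\,\mathcal I,\qquad\mathcal I=\Big|\int_a^b\frac{|b-y|}{(1+|y|)^2}\,dy\Big| .$$

The slope of the curve is bounded, so $|b-a|\ge c'r$. The part of the integral with $|y-a|\le c'r/2$ is at least $cr^2/(1+a)^2\asymp t$.

For $b\ge0$ we have $\mathcal I=\kappa-1-\log\kappa\ge|\log\kappa|-1$, where $\kappa=(1+b)/(1+a)$. For $b<0$, splitting the integral at $0$ gives $\mathcal I\ge\log(1+a)+\log(1+|b|)-2$. This proves (a).

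(b) Assume $a>0$; the case $a=0$ follows by continuity. Move $B$ vertically. Then $R_B(\zeta)$ is imaginary, and

$$\Phi_A(\zeta)=-2\int_r^\xi\operatorname{arcosh}(\xi/\rho)\,T_r(a,\rho)\,d\rho .$$

The integrand is nonnegative, and $T_r\asymp\rho/(1+a)^2$ on $\mathcal D$. If $\zeta\in\mathcal D$, the interval $[r,(1+\varepsilon/2)r]$ contributes at least $ct$ to the integral.

If $\zeta\notin\mathcal D$, put $r_1=\varrho_{t_1}(a)<\xi$. On $\mathcal D$ we have $T_r\le C/(1+a)$, and also $t_1-t\ge t_1-t_0$. Hence $r_1-r\asymp r_1\asymp1+a$. The interval $[r,(r+r_1)/2]$ then contributes at least $c$. ∎

### 4.3 Nonvanishing below the threshold

**Proposition 4.4.** For each $t_0<c_*$ there are $n_0$ and $\nu_0$ such that $\tau_n$ has no zero in $(-1,1)$ whenever $\nu\ge\nu_0$ and $n_0\le n\le t_0\nu$.

*Proof.* Suppose that $\tau_n(x)=0$ with $0\le x<1$. Put $t=n/\nu$ and take $A=a+ir$ as above. We drop the subscript $A$ from $\Gamma,R,h,\phi,\Phi$.

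*Step 1: a homogeneous Riemann–Hilbert problem.* Let $W(\zeta)=w(\zeta)e^{-\nu x\zeta}$. Let $\mathcal L=a+i\mathbb R$ be oriented upward, with its $+$ side on the left. On $\mathcal L$, both $W$ and $W'$ are $O(|\zeta|^{-\nu-1/2})$, and we have $2n<\nu$.

By Laplace inversion, $f^{(j)}(x)$ is a fixed nonzero multiple of $\int_{\mathcal L}(-\nu\zeta)^jW\,d\zeta$ for $j\le2n-2$. Hence there is a polynomial $p\ne0$ of degree less than $n$ such that

$$\int_{\mathcal L}\zeta^jpW\,d\zeta=0\qquad(0\le j<n).$$

The Cauchy transform $\widehat p(\zeta)=\frac1{2\pi i}\int_{\mathcal L}\frac{p(y)W(y)}{y-\zeta}dy$ is then $O(\zeta^{-n-1})$, uniformly up to $\mathcal L$. It satisfies $\widehat p_+-\widehat p_-=pW$.

*Step 2: normalization.* Define

$$D(\zeta)=R(\zeta)\Big\langle\frac{\mu(\omega)}{\zeta-\omega}\Big\rangle,\qquad F=\exp\tfrac12\big(\nu(\phi-U+x\zeta)-D\big).$$

By (4) and $\nu t=n$, the function $F$ is single-valued, analytic and zero-free off $\Gamma$. Also $F\sim\text{const}\cdot\zeta^n$ at infinity. Put $\Theta=WF^2$. On $\Omega\setminus\Gamma$,

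$$\Theta=e^{\nu\phi+Rd},\qquad d(\zeta)=\Big\langle\frac{\mu(\zeta)-\mu(\omega)}{\zeta-\omega}\Big\rangle .$$

Continue $\phi$ from $A$ along the two sides of $\Gamma$. Then $\phi_++\phi_-=0$ and $R_++R_-=0$. Therefore $F_+F_-W=1$ and $\Theta_+\Theta_-=1$ on $\Gamma$.

Since $r\le C(1+a)$, a neighborhood of $\Gamma$ of width $cr$ lies in $\Omega_{\delta/4}$, with a margin of order $1+a$. There $Rd=O(1)$, by Lemma 4.1(b) and Cauchy's estimate. As $D=\mu-Rd$, the maximum principle gives $D=-\frac12\log(1+a)+O(1)$ everywhere off $\Gamma$. Lemma 4.1 now implies

$$|\Theta|\asymp\Big(\frac{1+a}{1+|\operatorname{Re}\zeta|}\Big)^{1/2}e^{\nu\Phi}\ \text{ on }\mathcal D,\qquad|\Theta|\le C\sqrt\nu\,e^{\nu\Phi}\ \text{ on }\mathcal L\setminus\Gamma. \tag{8}$$

The row vector $m_1=(p/F,\ F\widehat p)$ is $O(1/\zeta)$ at infinity. It satisfies $m_{1+}=m_{1-}\begin{pmatrix}1&\Theta\\0&1\end{pmatrix}$ on $\mathcal L\setminus\Gamma$. Its jump matrix on $\Gamma$ is

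$$\begin{pmatrix}1/\Theta_+&1\\0&1/\Theta_-\end{pmatrix}=\begin{pmatrix}1&0\\1/\Theta_-&1\end{pmatrix}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}1&0\\1/\Theta_+&1\end{pmatrix}.$$

*Step 3: opening the lens.* Let

$$\Lambda=\{b+i\xi:\ |b|<M,\ |\xi|<\varrho_t(b)\}\subset\mathcal D,$$

where $M>a$ is chosen below. The segment $\Gamma$ divides $\Lambda$ into a left and a right part. Define $m_2=m_1\begin{pmatrix}1&0\\\mp1/\Theta&1\end{pmatrix}$ in these two parts, respectively, and $m_2=m_1$ elsewhere.

Orient both arcs of $\partial\Lambda$ from $\bar A$ to $A$. The jumps of $m_2$ are

$$\begin{pmatrix}1&\Theta\\0&1\end{pmatrix}\text{ on }\mathcal L\setminus\Gamma,\qquad\begin{pmatrix}1&0\\1/\Theta&1\end{pmatrix}\text{ on }\partial\Lambda,\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}\text{ on }\Gamma. \tag{9}$$

By (4), $\Phi=|\operatorname{Re}\zeta|-x\operatorname{Re}\zeta+O(\log|\zeta|)$ at infinity, for the given $x$ and $t$. So we may choose $M$, depending on all parameters, such that $|1/\Theta|\le1/n$ on the vertical sides of $\Lambda$.

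Remove the discs of radius $\varepsilon r$ around $A$ and $\bar A$. By (8), Lemma 4.3 and conjugation symmetry, the first two matrices in (9) are

$$I+O(1/n)+O(\sqrt\nu\,e^{-c\nu}) \tag{10}$$

on the remaining contours.

*Step 4: parametrices.* Let $\sigma_3=\operatorname{diag}(1,-1)$ and $K=\frac1{\sqrt2}\begin{pmatrix}1&i\\i&1\end{pmatrix}$. The matrix

$$P_\infty=\Big(\frac{\zeta-A}{\zeta-\bar A}\Big)^{-\sigma_3/4}K$$

has the third jump in (9). Both $P_\infty$ and its inverse are uniformly bounded outside the discs.

Near $A$, write $\zeta=A+iru$ and $\chi=(-\frac34\nu\phi)^{2/3}$. By (2) and Lemma 4.2(c), $r^2h/t$ is uniformly bounded near $u=0$. By (6), its value at $u=0$ has modulus $\asymp1$ and argument $-\gamma$, where $\tan\gamma=\varrho_t'(a)$. Thus $0\le\gamma\le\gamma_0<\pi/2$ for a fixed $\gamma_0$, and, uniformly,

$$\chi=\Big(\frac{n\,r^2h(A)}{\sqrt2\,t}\Big)^{2/3}u\,(1+O(u)).$$

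Four contours meet at $A$: the upper ray of $\mathcal L$, the left arc, the segment $\Gamma$, and the right arc. Their images leave $\chi=0$ at the respective angles

$$-\tfrac{2\gamma}3,\qquad\tfrac\pi2+\tfrac\gamma3,\qquad\pi-\tfrac{2\gamma}3,\qquad-\tfrac\pi2+\tfrac\gamma3 .$$

The level curve has uniformly bounded curvature in the $u$-plane. So we can fix $\varepsilon$, independently of $x,n,\nu$, such that $\chi$ is conformal on the disc and the four images stay in fixed closed subsectors of the sectors (A.1) in the appendix.

Let $\Psi$ be the Airy matrix defined there. Put $\Theta^{1/2}=\exp(-\frac23\chi^{3/2}+\frac12Rd)$ and

$$P=\big(P_\infty e^{Rd\,\sigma_3/2}K^{-1}\chi^{\sigma_3/4}\big)\,\Psi(\chi)\,\Theta^{-\sigma_3/2}.$$

The factor in parentheses has no jump and grows at most like $|u|^{-1/2}$. So it is analytic, with determinant one. Hence $P$ and $P^{-1}$ are bounded near $A$, and $P$ has the jumps (9).

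On the circle $|u|=\varepsilon$ we have $|\chi|^{3/2}\asymp n$. So (A.2) gives $PP_\infty^{-1}=I+O(1/n)$ there. Near $\bar A$, the matrix $\begin{pmatrix}0&i\\i&0\end{pmatrix}\overline{P(\bar\zeta)}$ has the same properties, and we also call it $P$.

*Step 5: conclusion.* Put $m_3=m_2P^{-1}$ in the discs and $m_3=m_2P_\infty^{-1}$ outside them. Then $m_3$ is bounded, and it is $O(1/\zeta)$ at infinity. It is analytic off the two circles and the parts of $\mathcal L\setminus\Gamma$ and $\partial\Lambda$ outside the discs. Its jump $I+E$ on this contour satisfies (10). Therefore

$$m_{3-}=\mathcal C_-(m_{3-}E),\qquad m_{3-}\in L^2,$$

where $\mathcal C_-$ is the boundary value of the Cauchy integral.

The contour is a union of boundedly many circles, straight pieces and monotone arcs. Its length in any disc is thus at most an absolute constant times the radius. For such contours, the $L^2$ norm of $\mathcal C_-$ is bounded in terms of that constant alone [David 1984].

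If $n$ and $\nu$ are large, then $\|\mathcal C_-\|\,\|E\|_\infty<1$. This forces $m_3=0$, and hence $p=0$, a contradiction. ∎

Bounded values of $n$ are handled directly.

**Lemma 4.5.** For fixed $n$ and all large $\lambda$, we have $\tau_n>0$ on $(-1,1)$.

*Proof.* Put $b=-(\log f)''(x)=\lambda[(1-x)^{-2}+(1+x)^{-2}]$. For $j\ge3$,

$$|(\log f)^{(j)}(x)|\le(j-1)!\,\lambda^{1-j/2}b^{j/2}.$$

Multiply $u\mapsto f(x+u/\sqrt b)$ by an exponential so that its value at $0$ is $1$ and its derivative there is $0$. Rescaling and this multiplication change the determinant by a positive factor. Each derivative at $0$ now tends to that of $e^{-u^2/2}$, uniformly in $x$. The Gaussian determinant is $\prod_{j<n}j!>0$. ∎

### 4.4 Failure above the threshold

We construct a polynomial whose weighted square is concentrated on the first negative lobe of $\mathsf J_\nu$. The discretization of an equilibrium measure used here is standard in weighted approximation [Saff and Totik 1997].

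**Proposition 4.6.** Fix $\varepsilon\in(0,\frac1{100})$. For large $\nu$ there is a real polynomial $p$ with

$$\deg p\le(c_*+2\varepsilon)\nu+1\qquad\text{and}\qquad\int_{\mathbb R}p(\xi)^2w(i\xi)\,d\xi<0 .$$

*Proof.* Put $V(\xi)=-\operatorname{Re}U(i\xi)$ and $T_0(\rho)=T(0,\rho)$. Let $g_\rho(\xi)=\operatorname{arcosh}\max(1,|\xi|/\rho)$. Since $V'(\xi)=\operatorname{Im}Y(i\xi)$, we have $2T_0(\rho)=\langle\rho\sigma V'(\rho\sigma)\rangle$. Abel inversion gives

$$V'(\xi)=2\int_0^\xi\frac{dT_0(\rho)}{\sqrt{\xi^2-\rho^2}}\quad(\xi>0),\qquad V(\xi)=V(0)+2\int_0^\infty g_\rho(\xi)\,dT_0(\rho).$$

Let $n_1=\lceil(c_*+\varepsilon)\nu\rceil$, and define $r$ by $\nu T_0(r)=n_1$. Then $r$ tends to a finite limit greater than $1$.

Let $\mathfrak a_\rho$ be the arcsine law on $[-\rho,\rho]$. It satisfies $\int\log|\xi-y|\,d\mathfrak a_\rho(y)=\log(\rho/2)+g_\rho(\xi)$. The measure $\mathfrak m=\nu\int_0^r\mathfrak a_\rho\,dT_0(\rho)$ has mass $n_1$, and

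$$2\int\log|\xi-y|\,d\mathfrak m(y)-\nu V(\xi)=\ell-2\nu\int_r^\infty g_\rho(\xi)\,dT_0(\rho), \tag{11}$$

where $\ell=O(\nu)$ is a constant. The right side is at most $\ell$, with equality on $[-r,r]$.

Choose $y_j\in[-r,r]$ with $\mathfrak m([-r,y_j])=j$ for $1\le j\le n_1$. Put $p_1(\xi)=e^{-\ell/2}\prod_j(\xi-y_j)$, and let $L_\xi(y)=\log\max(|\xi-y|,\nu^{-3})$.

The total variation of $L_\xi$ on $[-r,r]$ is $O(\log\nu)$, uniformly in real $\xi$. The distribution functions of $\mathfrak m$ and $\sum_j\delta_{y_j}$ differ by at most one. So $\sum_jL_\xi(y_j)=\int L_\xi\,d\mathfrak m+O(\log\nu)$.

An interval of length $\delta$ has $\mathfrak m$-measure at most $C\nu\sqrt\delta$. Hence removing the truncation changes $\int L_\xi\,d\mathfrak m$ by $O(1)$. By (11), there is $C_1$ such that

$$p_1^2e^{-\nu V}\le\nu^{C_1}\ \text{ on }\mathbb R,\qquad p_1^2e^{-\nu V}\ge\nu^{-C_1}\ \text{ on }[-r,r]\setminus\mathcal E. \tag{12}$$

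Here $\mathcal E$ is the union of the $\nu^{-3}$-neighborhoods of the $y_j$, which has measure $O(\nu^{-2})$.

We use the expansion $\mathsf J_\nu(\nu+y\nu^{1/3})=(2/\nu)^{1/3}\operatorname{Ai}(-2^{1/3}y)+o(\nu^{-1/3})$, which is uniform for bounded $y$ [DLMF, §10.19(iii)]. The Airy function is negative on $[-4,-2.4]$. It follows that

$$w(i\xi)\le-c\,e^{-\nu V(\xi)}\qquad\text{on }\ \mathcal J=[1+2\nu^{-2/3},\,1+3\nu^{-2/3}].$$

Let $\xi_0$ be the midpoint of $\mathcal J$. Fix an integer $k>3C_1+3$, and let $m$ be the largest odd integer not exceeding $\varepsilon\nu/k$. With $\mathsf T_m$ the Chebyshev polynomial and $L\ge4$ a constant, put

$$p_2(\xi)=\Big(\frac{\mathsf T_m(u)}{mu}\Big)^k,\qquad u=\frac{\xi-\xi_0}{L},\qquad p=p_1p_2 .$$

The degree bound holds. We split the integral into three parts, using (12) and Lemma 4.1(a).

- If $|u|\ge1$, then $|p_2|\le|\xi|^{mk}$, $p_1^2\le C^\nu|\xi|^{2n_1}$ and $e^{-\nu V}=|\xi|^{-\nu}$. Since $2n_1+2mk\le\nu/2$, the integrand has modulus at most $(C|\xi|^{-1/2})^\nu$. For a large fixed $L$, this part contributes $O(e^{-\nu})$.
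- If $|u|\le1$ and $\xi\notin\mathcal J$, then $|p_2|\le(m|u|)^{-k}\le C\nu^{-k/3}$. This part contributes $O(\nu^{C_1+1/2-2k/3})$.
- On $\mathcal J$ the integrand is nonpositive. For $|u|\le1/m$ we have $|p_2|\ge2^{-k}$, since $|\mathsf T_m(u)|=|\sin(m\arcsin u)|$. This subinterval of $\mathcal J$ has length $\asymp1/\nu$ and lies in $[-r,r]$. So $\mathcal J$ contributes at most $-c\nu^{-C_1-1}$.

By the choice of $k$, the last part dominates. ∎

We can now prove the main result.

**Theorem 4.7.** As $\lambda\to\infty$,

$$\operatorname{ord}(\lambda)=\Big(\frac12-\frac1\pi+o(1)\Big)\lambda,\qquad\operatorname{wells}(\lambda)=\Big(\frac{\pi-2}{4\pi}+o(1)\Big)\lambda .$$

*Proof.* Fix $t_0<c_*$. For large $\nu$, Proposition 4.4 and Lemma 4.5 show that no $\tau_n$ with $n\le t_0\nu$ vanishes in $(-1,1)$.

These determinants are positive, by induction. Indeed, suppose that $\tau_{n-1},\tau_n>0$ with $n\ge1$. Since $\tau_n=O((1-x^2)^{n(\lambda-n+1)})$ tends to zero at $\pm1$, we have $(\log\tau_n)''<0$ at some point. By (1), $\tau_{n+1}$ is positive at that point, and hence everywhere. Proposition 3.2(b) gives $\operatorname{ord}(\lambda)\ge\lfloor t_0\nu\rfloor$.

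Conversely, suppose that $f$ is $\mathrm{PF}_n$ and $2n<\nu$. By Fourier inversion, the $(j,l)$ entry of $H_n(0)$ is a fixed positive multiple of

$$\int(i\nu\xi)^j\,\overline{(i\nu\xi)^l}\;w(i\xi)\,d\xi .$$

Proposition 3.2(a) then gives $\int|p(\xi)|^2w(i\xi)\,d\xi\ge0$ for every polynomial of degree less than $n$. By Proposition 4.6, $\operatorname{ord}(\lambda)\le(c_*+2\varepsilon)\nu+1$ for large $\nu$.

Let $t_0\uparrow c_*$ and $\varepsilon\downarrow0$. The statement about wells follows from Proposition 3.1. ∎

## 5. Conclusions

For separable costs, $q$ and $N$ determine how many wells per coordinate can be smoothed without ever gaining another. In one variable, $k$ wells are safe when $1-q$ is below $(1+o(1))\frac{\pi-2}{4\pi k}$, or about $1/(11k)$, and this is sharp as $k\to\infty$. Uniform smoothing over a ball is safe for double wells exactly when $N\ge8$. For large $N$ it is safe for about $N/22$ wells. These are worst-case statements over costs at a given smoothing radius.

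Two questions remain open. We have no error term in Theorem 4.7, and Table I shows that the limiting ratio is a poor approximation for small $\lambda$. We also do not know whether positive semidefiniteness of the single matrix $H_n(0)$ implies that $f$ is $\mathrm{PF}_n$ when $\lambda>n-2$. Our results confirm this for $n\le4$, and to leading order as $n\to\infty$.

## Appendix: Bessel and Airy estimates

*Proof of Lemma 4.1.* We use the following classical facts, for $\nu\ge1$.

- The nonzero zeros of $\mathsf J_\nu$ are real and have modulus greater than $\nu$.
- For $y\ge\nu$, $|\mathsf J_\nu(y)|\le1$ and $(y^2-\nu^2)^{1/4}|\mathsf J_\nu(y)|\le\sqrt{2/\pi}$ [Watson 1944, §13.74].
- Debye's expansion gives $s^{1/2}we^{-\nu U}\to1$ uniformly on the real axis as $\nu\to\infty$ [DLMF, §10.41(ii)].

Put $E_1=we^{-\nu U}$ and $E_2=s^{1/2}E_1$. For fixed $\nu$, both are bounded on $\Omega$, because $|\mathsf I_\nu(z)|\le C_\nu|z|^{-1/2}e^{|\operatorname{Re}z|}$ for large $z$. On $\Sigma$ we have $|E_1|\le\sqrt{2\pi\nu}$ and $|E_2|\le2$. The maximum principle extends these bounds to $\Omega$, which proves (a).

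The function $E_2$ has no zeros in the simply connected domain $\Omega$. So $\log(2/E_2)$ is analytic with nonnegative real part. It tends to $\log2$ uniformly on the real axis. The vertical segment from a point of $\Omega_\delta$ to the real axis has hyperbolic length $O(1/\delta)$ in $\Omega$. By the Schwarz–Pick lemma, $\log E_2$ is uniformly bounded on $\Omega_\delta$. Now $\mu=\log E_2-\frac12\log s$, and (2) gives (b). ∎

*The Airy matrix* [Deift et al. 1999]. Consider four arcs from $0$ that lie in closed subsectors of

$$\arg\chi\in\big(-\tfrac\pi3,\tfrac\pi3\big),\quad\big(\tfrac\pi3,\tfrac{2\pi}3\big),\quad\big(\tfrac{2\pi}3,\tfrac{4\pi}3\big),\quad\big(-\tfrac{2\pi}3,-\tfrac\pi3\big). \tag{A.1}$$

Orient the first arc outward and the others inward. Put $y_j(\chi)=e^{2\pi ij/3}\operatorname{Ai}(e^{2\pi ij/3}\chi)$, so that $y_0+y_1+y_2=0$.

In the four regions, counterclockwise from the first arc, let the first row of $\Psi/\sqrt{2\pi}$ be

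$$(y_0,-y_2),\qquad(-y_1,-y_2),\qquad(-y_2,y_1),\qquad(y_0,y_1).$$

Let the second row be $-i$ times the derivative of the first. Then $\det\Psi=1$, and the jumps of $\Psi$ are those in (9) with $\Theta=1$.

The asymptotic expansion of $\operatorname{Ai}$ is uniform on closed subsectors of $|\arg\chi|<\pi$. It gives, uniformly over such arcs,

$$\Psi(\chi)=\chi^{-\sigma_3/4}K\big(I+O(\chi^{-3/2})\big)e^{-\frac23\chi^{3/2}\sigma_3},\qquad\chi\to\infty, \tag{A.2}$$

where the powers are cut along the third arc.

## References

M. Bertola and M. Y. Mo. 2009. Commuting difference operators, spinor bundles and the asymptotics of orthogonal polynomials with respect to varying complex weights. *Adv. Math.* 220.

V. S. Buyarov and E. A. Rakhmanov. 1999. Families of equilibrium measures in an external field on the real axis. *Sb. Math.* 190.

G. David. 1984. Opérateurs intégraux singuliers sur certaines courbes du plan complexe. *Ann. Sci. École Norm. Sup.* 17.

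A. Deaño, A. B. J. Kuijlaars, and P. Román. 2016. Asymptotic behavior and zero distribution of polynomials orthogonal with respect to Bessel functions. *Constr. Approx.* 43.

P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides, and X. Zhou. 1999. Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory. *Comm. Pure Appl. Math.* 52.

P. Deift and K. T.-R. McLaughlin. 1998. A continuum limit of the Toda lattice. *Mem. Amer. Math. Soc.* 131.

DLMF. *NIST Digital Library of Mathematical Functions.*

A. S. Fokas, A. R. Its, and A. V. Kitaev. 1992. The isomonodromy approach to matrix models in 2D quantum gravity. *Comm. Math. Phys.* 147.

Y.-P. Förster, M. Kieburg, and H. Kösters. 2021. Polynomial ensembles and Pólya frequency functions. *J. Theoret. Probab.* 34.

D. Ghoshdastidar, A. Dukkipati, and S. Bhatnagar. 2012. Smoothed functional algorithms for stochastic optimization using $q$-Gaussian distributions. arXiv:1206.4832.

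P. Hall, M. C. Minnotte, and C. Zhang. 2004. Bump hunting with non-Gaussian kernels. *Ann. Statist.* 32, 2124–2141.

I. A. Ibragimov. 1956. On the composition of unimodal distributions. *Theory Probab. Appl.* 1.

S. Karlin. 1968. *Total Positivity, Vol. I.* Stanford University Press.

A. Khare. 2020. Multiply positive functions, critical exponent phenomena, and the Jain–Karlin–Schoenberg kernel. arXiv:2008.05121.

L. M. Lifshitz and S. M. Pizer. 1990. A multiresolution hierarchical approach to image segmentation based on intensity extrema. *IEEE Trans. Pattern Anal. Mach. Intell.* 12.

E. B. Saff and V. Totik. 1997. *Logarithmic Potentials with External Fields.* Springer.

I. J. Schoenberg. 1951. On Pólya frequency functions I. *J. Analyse Math.* 1, 331–374.

I. J. Schoenberg. 1955. On the zeros of the generating functions of multiply positive sequences and functions. *Ann. of Math.* 62.

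I. J. Schoenberg and A. Whitney. 1951. A theorem on polygons in $n$ dimensions with applications to variation-diminishing and cyclic variation-diminishing linear transformations. *Compositio Math.* 9, 141–160.

M. A. Styblinski and T. S. Tang. 1990. Experiments in nonconvex optimization: Stochastic approximation with function smoothing and simulated annealing. *Neural Networks* 3, 467–483.

G. N. Watson. 1944. *A Treatise on the Theory of Bessel Functions* (2nd ed.). Cambridge University Press.
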